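# Deciding Topographic Self-Organization under Correlational Learning Is PSPACE-Hard for General Output Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-layer binary networks whose input layer is a ring of 40 cells, excited one at a time, and whose output layer is an arbitrary graph. For every correlational rule and every constant learning rate, it is PSPACE-hard to decide whether learning almost surely forms a topographic mapping from all initial weights. For rates close to 1 the problem is PSPACE-complete.

## 1. Introduction

Models of the Willshaw–Malsburg type [Willshaw and von der Malsburg 1976] are meant to explain how topographic order arises from local learning. Sakamoto, Seki and Kobuchi [2003] proved that, under correlational learning with separable inputs, the stable mappings between two graphs are exactly the topographic ones. They proposed this as a way to predict the outcome of learning. Such a prediction also needs to know whether a stable mapping is ever reached. Almost sure arrival in an absorbing ordered set from all initial weights is called strong organization [Fort and Pagès 1996; Cottrell, Fort and Pagès 1998].

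Kohonen's one-dimensional algorithm has this property [Cottrell and Fort 1987]. For correlational learning between one-dimensional layers of suitable sizes, Sakamoto and Kobuchi [2000] obtained convergence outside an explicit class of "band type" weights. One may therefore hope for a convergence criterion that is as general as the stability criterion.

We show that no efficiently checkable criterion exists, unless P = PSPACE. This holds for one fixed input layer, a ring of 40 cells with one-cell patterns. On suitable output graphs, learning carries out an arbitrary polynomial-space computation. The order of the inputs can drive this computation forward or backward, but it cannot cause an error, whatever the learning rates are.

Hardness and universality results are known for asynchronous systems with freely specified reaction functions [Jaggard et al. 2015], for online gradient descent on a designed training sequence [Chatziafratis, Roughgarden and Wang 2019], and for replicator dynamics [Andrade, Frongillo and Piliouras 2022]. Here the rule, the rate and the random input source are fixed, and only the output graph varies.

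Our proof borrows the reversible simulation of Bennett [1973, 1989] and the method of ordering sequences used by Cottrell and Fort. Lemma 6 is akin to the exponential growth of run lengths in the fictitious play example of Shapley [1964].

## 2. The Model

We use the model of [Sakamoto, Seki and Kobuchi 2003]. Put n = 40. The input units form the ring Z_n, with neighborhoods σ_I(j) = {j−1, j, j+1}. Pattern j excites unit j alone. The output graph G_O has m units, and σ(u) consists of u and its neighbors.

The weight from input i to output l is w_{li} ∈ [0,1]. The *ranking* of pattern i lists the output units by decreasing w_{li}, with ties broken in a fixed order. Its first unit is the *winner* f(i). A *j-learning* at rate α ∈ (0,1) replaces every weight w_{li} by

(1−α) w_{li} + α δ( [i ∈ σ_I(j)], [l ∈ σ(f(j))] ),

where brackets denote truth values. The rule δ: {0,1}² → [0,1] is fixed and *correlational*, that is,

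v₀ = δ(0,1) − δ(0,0) < 0 < v₁ = δ(1,1) − δ(1,0).

We put κ = −v₀/v₁ and v = min(v₁, −v₀).

**Definition 1.** The winner function f is *topographic* if i ∈ σ_I(j) ⇔ f(i) ∈ σ(f(j)) for all i, j.

The original definition exempts output units adjacent to all others. The graphs we construct have no such units. Our patterns have overlaps 0 or 1, so the separability hypothesis of the stability theorem always holds.

**Definition 2.** Let the inputs be drawn independently from a fixed law that gives every pattern positive probability. The network is *self-organizing* at the constant rate α if, from every initial weight matrix, f almost surely becomes topographic.

**Definition 3.** A j-learning *favors* unit l for pattern i if i ∈ σ_I(j) ⇔ l ∈ σ(f(j)).

**Lemma 1.**

(a) If f(i) is favored for i, it remains the winner of i. In particular a j-learning preserves f(j), and a topographic f never changes.

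(b) There is k₀ such that k₀ consecutive j-learnings, called a *j-block*, move the favored units to the front of each ranking. The order among the favored units is kept, and so is the order among the others. If α > 1/(1+v), we can take k₀ = 1.

(c) If from every weight matrix some sequence of blocks makes f topographic, the network is self-organizing.

*Proof.* For each i, the δ-term has one value on the favored units and another, smaller by at least v, on the rest. This gives (a). It also gives (b) once (1−α)^{k₀} < (1 − (1−α)^{k₀}) v.

By (b), the effect of blocks on the rankings depends only on the rankings. There are finitely many tuples of rankings, so the sequences in (c) can be chosen of bounded length. Hence from every state, f becomes topographic within a bounded time with probability bounded below. ∎

## 3. Reversible Programs

**Definition 4.** A *program* has a register of three bits and a memory of h bits, where h ≡ 3 (mod 8). Its gates π_j (j ∈ Z) are injective partial maps of {0,1}⁴ with nonempty domains. They repeat with a period g that is a multiple of h. Gate π_j acts on the register and on memory bit j mod h.

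A *run* is a sequence a_j ∈ dom π_j, indexed by an interval of integers, such that whenever the terms are defined,

- a_{j+1} and π_j(a_j) have the same register part, and
- a_{j+h} and π_j(a_j) have the same memory part.

The program is *mortal* if it has no run that is infinite in either direction.

**Lemma 2.** Let 𝓛 be a language in PSPACE. From a word ξ one can compute in polynomial time a program, together with register and memory contents at time 0, with the following properties.

(a) If ξ ∈ 𝓛, the program is mortal.

(b) If ξ ∉ 𝓛, the run through these contents is defined on all of Z.

(c) In both cases that run is defined for |j| ≤ 10·2^{|ξ|}.

*Proof.* Code the configurations of a deterministic machine for 𝓛 by k ≥ |ξ|+2 bits, with k polynomial in |ξ|. Let F be the step function, which fixes halting configurations, and let C₀ be the starting configuration. Then F^{2^k}(C₀) is the final one.

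Take k-bit variables Y₀, …, Y_{k+1}. Let Q₀(a,b) be the instruction Y_b ← Y_b ⊕ F(Y_a). For distinct a, b ∉ {1, …, d}, define

Q_d(a,b) = Q_{d−1}(a,d); Q_{d−1}(d,b); Q_{d−1}(a,d).

If Y₁, …, Y_d are zero, induction shows that Q_d(a,b) adds F^{2^d}(Y_a) to Y_b modulo 2 and changes nothing else.

Write the 3^k instructions of Q_k(0,k+1) twice, and pad the list with empty instructions to length 4^{k+1}. Its c-th entry, counted from 0, can be found in polynomial time. One *round* makes a test, executes entry c, and increments a counter c modulo 4^{k+1}. The test fails in two cases:

- c = 0 and the variables are not (C₀, 0, …, 0);
- c = 3^k and Y_{k+1} is accepting.

Any sufficiently long sequence of successful rounds passes c = 0, then performs the intended computation, and then passes c = 3^k. This is impossible if ξ ∈ 𝓛. If ξ ∉ 𝓛, the intended computation is periodic. In either case it passes the tests with |c| < 3^k.

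Apart from the test, a round consists of polynomially many operations, each adding to one bit a polynomial-time function of the other bits. Such an operation is a product of NOT, controlled-NOT and Toffoli gates, using scratch bits that start and end at zero [Bennett 1973; Toffoli 1980]. For the test, we compute the failure condition into a scratch bit and apply to it the partial identity defined only on 0. We also apply this partial identity to every scratch bit at the start of each round.

Finally, put all bits in the memory and pad it to a size h ≡ 3 (mod 8). Realize each gate in three sweeps through the memory: swap its operands into the register, apply the gate, and swap them back. All remaining gates are identities. ∎

## 4. The Output Graph

Given a program, put K = 5h + 200. Fix a positive integer b, depending only on δ, with

min(1,κ) (2^{b+1}/n − 6n) > 6 + κ.  (1)

Let R be the least multiple of 40g that exceeds K + n² + 2nb, and put P = 4R. The graph G_O has two parts.

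**The track.** It consists of *levels* L_s, s ∈ Z_P. If 5 does not divide s, then L_s is a single *plain* unit. The level L_{5j} has one *data* unit for each a ∈ dom π_j.

Every unit of L_s is joined to every unit of L_{s+1}. In addition, *chords* join data units that cannot belong to the same run:

- a ∈ L_{5j} is joined to a′ ∈ L_{5j+5} if π_j(a) and a′ have different register parts;
- a ∈ L_{5j} is joined to a′ ∈ L_{5j+5h} if π_j(a) and a′ have different memory parts.

Every edge changes the parity of the level, so the track is bipartite. The *owner* of a unit in L_s is the pattern s mod n. Two track units are *near* if their owners are at distance at most 2 on the ring. Since 5h ≡ 15 (mod 40), the ends of a chord have owners at distance 5 or 15.

The unit in L_{5j+e}, where e = ±1, is called a *port*. Its *guards* are the plain units in the levels L_{5j+ed} with 5h < d ≤ K. A *footprint* is a set of at most four track units, no two of them near, that contains a guard of each of its ports. The empty set is a footprint.

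**The free units.** Let q be the least prime that exceeds both 4n² and the number of footprints. Assign footprints to the elements of the field F_q so that all footprints occur.

The free units are the vectors z = (z₀, …, z₄) ∈ F_q⁵. The track neighbors of z are the members of the footprint assigned to z₄. Put φ_z(X) = Σ z_i X^i, and say that z *points to* z′ if φ_{z′}(z₁) ∈ {z₂, z₃}. Two distinct free units are joined if one points to the other.

The whole graph can be written down in polynomial time.

**Lemma 3.**

(a) If u and u′ are near track units and σ(u) meets σ(u′), their levels differ by at most 2 modulo P.

(b) Let U be a set of at most n units. Let A ⊆ U have at most two elements and not be a pair of near track units. Then some free unit z ∉ U has σ(z) ∩ U = A.

*Proof.* (a) Distinct near units have no common free neighbor. So the difference of the levels is a sum of at most two terms from {±1, ±5, ±5h}. Modulo 40 these terms are ±1, ±5, ±15. Such a sum is within 2 of a multiple of 40 only when it equals 0, ±1 or ±2.

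(b) Start with the track units of A and add a guard for each port among them. A port has 80 guards that are not ports. At most 40 of these lie in U, and each of the at most three units already chosen is near 10 of them. So a suitable guard always remains. We obtain a footprint that meets U exactly in the track units of A, and we choose z₄ accordingly.

Since q > 4n², we can choose z₁ so that the values φ_{z′}(z₁) are distinct for the free units z′ ∈ U. Choose z₂ and z₃ so that, among these units, z points exactly to those in A. Finally choose z₀ so that z ∉ U and no free unit of U points to z. This excludes at most 3n values. ∎

## 5. Mortal Programs and Self-Organization

**Lemma 4.** From every weight matrix, some sequence of blocks gives two consecutive patterns distinct adjacent winners.

*Proof.* Suppose not. After a j-block the winners f(j±1) lie in σ(f(j)), so they equal f(j).

Repeat the blocks 1, 2, 3. In each repetition the three blocks have the same winner u, and their net effect on the ranking of pattern 1 is to move σ(u) to the end. As long as some unit lies outside all the sets σ(u) used so far, the next u is such a unit. These sets therefore eventually cover G_O. They cover a free unit with empty footprint, so in some repetition u is free.

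In that repetition, follow the 1-block directly by a 3-block. Its winner u′ is outside σ(u), so f(1) remains u. By Lemma 3(b), σ(u) ∩ σ(u′) is nonempty, and hence it contains f(2). Thus f(2) is adjacent to f(1) and distinct from it, a contradiction. ∎

**Theorem 5.** If the program is mortal, the network is self-organizing at every rate α.

*Proof.* Apply Lemma 4 and rotate the numbering of the patterns so that the two patterns are 1 and 2. Now apply the blocks 1, 2, 3, … around the ring indefinitely. Let y_t be the winner of the t-th block. Then y₁ and y₂ are distinct and adjacent. Lemma 1(b) gives the following rule, in which "favors" refers to pattern t mod n.

(∗) If block r < t favors a unit z but not y_t, then some block between r and t favors y_t but not z.

Assume that f never becomes topographic. By Lemma 1(c) it suffices to derive a contradiction.

*Step 1. Any n−1 consecutive winners form an induced path.* We use induction on t ≥ 3. Consider the distinct units y_r with max(1, t−n+2) ≤ r < t. By Lemma 3(b), some other unit is adjacent to y_{t−1} and to none of the rest. All these blocks r favor that unit, so by (∗) they all favor y_t. Hence y_t extends the induced path.

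*Step 2. All y_t lie on the track, and y_t is near y_{t+n−2}.* Suppose that some unit closes the path y_t, …, y_{t+n−2} into an induced n-cycle. By (∗), y_{t+n−1} then does so. By Lemma 1(a), the patterns t, …, t+n−2 still have the winners y_t, …, y_{t+n−2} after block t+n−2. So f is topographic at that time. Therefore no closing unit exists, and the claim follows from Lemma 3(b).

*Step 3. The unit y_t is near y_{t+n−1}.* Otherwise Lemma 3(b) gives a free unit z adjacent to y_t and y_{t+n−1}, and to no winner between them. Consider pattern t+n. The blocks t+2, …, t+n−1 favor both z and y_{t+n}. Block t+1 does not favor y_{t+n}, because no closing unit exists. Block t favors z.

By (∗) we get y_{t+n} ∈ σ(y_t). Also y_{t+n} ≠ y_t, since y_t ∈ σ(y_{t+1}). This gives a closed walk of odd length n+1 on the bipartite track, which is impossible.

*Step 4. The winners pass through consecutive levels in one direction.* Both y_t and y_{t+1} are near y_{t+n−1}. Their owners are thus at distance at most 4, so the edge between them is not a chord.

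A reversal would put y_{t−1} and y_{t+1} in the same level, which would have to be a data level. Then y_{t+2} would be a port adjacent to y_{t−1}, contrary to Step 1.

*Step 5. The data units among the winners form a run.* Let y_t be a data unit with t > 5h. Take a free unit z whose footprint consists of the port y_{t−1} and one of its guards. Among y_{t−5h}, …, y_{t−1}, the unit z is adjacent only to y_{t−1}.

So a block r with t−5h ≤ r < t fails to favor z only when r ≤ t−2 and r mod n ∈ σ_I(t). Such a block does not favor y_t either, since y_r is near y_t and at least two levels away from it. By (∗), the blocks t−5 and t−5h favor y_t. That is, no chord joins y_t to y_{t−5} or to y_{t−5h}.

We have obtained an infinite run, which contradicts mortality. ∎

## 6. Learning as Reversible Computation

Now we allow any input sequence and any rates α(t) ∈ (0,1). Fix a run (a_j), defined at least for |j| ≤ 10. For an integer s, let x_s be the plain unit of L_s, or the data unit a_{s/5} of L_s. No chord joins consistent data, so

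if |r−s| ≤ 2R, then x_r ∈ σ(x_s) ⇔ |r−s| ≤ 1.  (2)

**Definition 5.** The winner function is *at position* p if f(s mod n) = x_s for p < s ≤ p+n. At that position, a learning of pattern r mod n with p < r ≤ p+n has *index* r.

Such a function is not topographic, since the neighboring patterns p+1 and p+n have nonadjacent winners. By (2), this is its only defect.

Let Ω be the nonempty open set of weight matrices with

- w_{li} ∈ (4/5, 1) if l = x_i, where 1 ≤ i ≤ n;
- w_{li} ∈ (2/5, 3/5) for every other unit l owned by i that is plain or equals some x_r with |r| < 2R;
- w_{li} ∈ (0, 1/5) otherwise.

We start in Ω, so f is at position 0. Give the t-th learning the *mass*

λ_t = 5v₁ α(t) / ∏_{t′≤t} (1−α(t′)).

Define *scores* S_i(l), initially equal to 5w_{li}. A j-learning of mass λ changes only the scores of the units in σ(f(j)). It adds λ to them if i ∈ σ_I(j), and −κλ otherwise. Up to a positive factor and a term independent of l, the score S_i(l) equals the current weight w_{li}. So the scores determine the rankings.

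Suppose that so far each learning has changed the position by at most one. We follow the position as an integer. Let M be the total mass so far, and put V_i = max_l S_i(l).

By (2), no learning lowers the score of a current winner. A j-learning raises by its mass the winning scores of j and of at least one neighbor of j. Hence each V_i is nondecreasing and is at least the total mass of the i-learnings. Moreover, ΣV_i has grown by at least 2M.

On the other hand, S_s(x_s) receives positive terms only from indices congruent to s−1, s or s+1 modulo P. Summing over the current winners, we find that at position p,

the indices congruent modulo P to one of p, …, p+n+1 carry mass at least 2M/3.  (3)

For positions p and p+2n these sets of indices are disjoint. Therefore **M at least doubles between a visit to p and a later visit to p+2n.**

The track is reused on every lap, so old learnings carry wrong data. The next lemma shows that recent learnings outweigh them.

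Let p be the present position. Suppose that f has been at p−R or p+R, and let τ be the last such time. Put T = max(1, M(τ)), and let μ_r be the mass of the learnings with index r since τ. Call r *heavy* if min(1,κ) μ_r > (6+κ)T.

**Lemma 6.** If the position at τ was p−R, every r ∈ [p−K, p+n−1] is heavy. If it was p+R, every r ∈ [p+2, p+n+1+K] is heavy.

*Proof.* The reflection r ↦ n+1−r, p ↦ −p exchanges the two cases, so we treat the first.

Every initial winner leads by more than 1, so M ≥ 1 once the position has changed. Thus M ≥ T at the first arrival at p−R+1 after τ. At the first arrival at p−R+1+2nb after τ, we have M ≥ 2^b T. From then on some V_i is at least B = 2^{b+1}T/n.

Consider the first passage after τ from a position p′ to p′+1, where p−R ≤ p′ < p, and put s = p′+n+1. All indices since τ lie between p−R and s−1. Since P = 4R, the only one that can have raised S_s(x_s) is s−1. At this moment, therefore,

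V_s = S_s(x_s) ≤ 5 + T + μ_{s−1},

and so

V_{s−1} ≥ μ_{s−1} ≥ V_s − 6T.  (4)

Any n consecutive first passages involve every pattern. By (4), they pass a lower bound on V to the preceding pattern with a loss of at most 6T. After n(n−1) further first passages, all V_i are at least B − 6(n−1)T.

Each later first passage gives μ_{p′+n} ≥ B − 6nT, so p′+n is heavy by (1). This covers all indices from p−R+1+2nb+n² to p+n−1. The first of these is at most p−K. ∎

**Theorem 7.** Start in Ω and use any inputs and any rates. Each learning takes f from its position p to position p−1, p or p+1, as long as x_p and x_{p+n+1} are defined.

*Proof.* We use induction on time. By (2) and Lemma 1(a), only two changes are possible. Index p+n may change the winner of pattern p+1, and index p+1 may change the winner of pattern p+n.

Consider the first, and put s = p+n+1. For pattern s, this learning raises the scores on σ(x_{s−1}) equally and leaves the others unchanged. So it suffices to show that, just before it,

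D(l) = S_s(x_s) − S_s(l) > 0 for every l ∈ σ(x_{s−1}) with l ≠ x_s.

We claim that an earlier learning with index r contributes a nonnegative amount to D(l), provided that x_s is plain or |r−s| ≤ 2R.

If r mod n ∉ σ_I(s), then x_s ∉ σ(x_r), either because plain units have no chords or by (2). So only l can lose score.

If r mod n ∈ σ_I(s) and l gains score, then σ(x_r) meets σ(x_{s−1}). Lemma 3(a) gives r ≡ s−1, s or s+1 (mod P). Under either proviso x_s ∈ σ(x_r), so x_s gains as much as l. This proves the claim.

I) *The unit x_s is plain.* It is then the only unit of σ(x_{s−1}) owned by s. So D(l) was positive initially, and by the claim it still is.

II) *The unit x_s is a data unit, and f has never been at p±R.* Then |s| < 2R, and all earlier indices are within 2R of s. The units of σ(x_{s−1}) owned by s are those of L_s. By the definition of Ω, D(l) was positive initially, and the claim applies again.

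III) *The unit x_s is a data unit, and τ exists.* The initial scores and the learnings before τ contribute at least −(6+κ)T to D(l). Later learnings contribute nonnegative amounts. It is thus enough to find a heavy index r that contributes at least min(1,κ) μ_r.

If l is x_{s−2} or x_{s−1}, take r = s−2. This index is heavy in both cases of Lemma 6, and it lowers the score of l but not that of x_s.

Otherwise l lies in L_s, or l is a free unit whose footprint contains the port x_{s−1}. There are three cases.

- The position at τ was p+R. Take r = s. Since l ∉ σ(x_s), this index raises the score of x_s but not that of l.
- The position at τ was p−R, and l ∈ L_s. Then l differs from x_s in its register part or its memory part. So a chord joins l to x_r for r = s−5 or r = s−5h.
- The position at τ was p−R, and l is free. Its footprint contains a guard x_r with s−K ≤ r < s−5h, and this guard is not near x_{s−1}.

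In the last two cases r mod n ∉ σ_I(s), so r lowers the score of l but not that of x_s. In all three cases r is heavy by Lemma 6.

The change caused by index p+1 is the mirror image. There the units a of a data level are distinguished by their outputs π_j(a), which is possible because π_j is injective. ∎

## 7. The Complexity of Self-Organization

We can now prove the main theorem.

**Theorem 8.** Fix a correlational rule δ, the 40-cell input ring with one-cell patterns, and a language 𝓛 in PSPACE. From a word ξ one can construct in polynomial time an output graph that admits a topographic mapping, and a nonempty open box Ω of weight matrices, such that:

1. If ξ ∈ 𝓛, the network is self-organizing at every rate α ∈ (0,1).
2. If ξ ∉ 𝓛, no sequence of inputs and rates leads from Ω to a topographic mapping.
3. In both cases, no sequence of fewer than 2^{|ξ|} learnings does so.

Consequently, for each fixed α, it is PSPACE-hard to decide whether an output graph gives a self-organizing network. If α > 1/(1+v), this problem is PSPACE-complete.

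*Proof.* I) Take the program and the run of Lemma 2, the graph of Section 4, and the box of Section 6. The box depends on only polynomially many terms of the run. Repeated use of Lemma 3(b) builds an induced n-cycle of free units, so a topographic mapping exists.

Statement 1 is Theorem 5. Statements 2 and 3 follow from Lemma 2(b), (c) and Theorem 7, because a winner function at a position is not topographic. Taking 𝓛 to be PSPACE-complete gives the hardness.

II) Let α > 1/(1+v). By Lemma 1(b), each learning acts on the tuple of rankings by a map computable in polynomial time. Every tuple comes from some weight matrix. By Lemma 1(c), the network is self-organizing exactly when every tuple can reach a topographic one. Tuples have polynomial size, so this can be checked in polynomial space by Savitch's theorem, NPSPACE = PSPACE. ∎

**Corollary.** Fix a correlational rule, a rate α, and the same input layer.

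(a) Given an output graph and rational initial weights, it is PSPACE-hard to distinguish ordering probability 1 from ordering probability 0.

(b) For some c > 0 and arbitrarily large m, there is a self-organizing network with m output units that needs at least 2^{m^c} learnings to order from an open set of weights, even if a teacher chooses the inputs and the rates.

*Proof.* For (a), take the center of Ω. For (b), let 𝓛 contain all words and use statements 1 and 3. ∎

## 8. Concluding Remarks

For a fixed ring of 40 input cells and general output graphs, we have shown the following.

1) Correlational learning can execute any polynomial-space computation without error, under every order of the inputs and every schedule of rates.

2) Deciding self-organization is PSPACE-hard. Unless NP = PSPACE, neither self-organization nor its failure always has a certificate that can be checked in polynomial time.

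3) A network that orders from all initial weights may need time exponential in a power of its size, however it is trained.

These networks have only m⁴⁰ winner functions, so all their stable mappings can be listed in polynomial time. The difficulty lies in the weights of the units that are not currently winning, which hold the memory of the computation.

Our output graphs are specially constructed and have unbounded degree, and we make no claim about regular lattices. For α ≤ 1/(1+v) we have proved hardness only, and we do not know whether self-organization is then decidable.
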